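# Cross Fitting versus Covariate Balancing: The Sharp Trade-off in Riesz Representer Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Riesz representer estimators fitted under a Bregman divergence balance their basis functions exactly, but they lose this property under cross fitting. We determine how much balance cross fitting can retain. With $n$ observations, $p$ sub-Gaussian basis functions, and $K$ folds, the smallest root mean squared imbalance of cross-fitted weights is $(p/n)^{K/2}$, up to a factor $C^K$. The lower bound holds at every nondegenerate distribution and for every learner, including one that knows the distribution. The upper bound is attained by a fixed linear combination of ordinary Riesz regression fits, which we call jackknife cross fitting. For fixed $K$, it is attained under every smooth Bregman loss. Hence $K$ folds can make the imbalance $o(n^{-1/2})$ if and only if $p=o(n^{1-1/K})$. In this range, the weighted average of the outcomes is also automatically Neyman orthogonal, with no outcome regression, sparsity, or Donsker condition. An arbitrary machine learning estimate of the representer can be incorporated at the cost of one fold.

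## 1 Introduction

Many causal and structural parameters are averages of outcomes weighted by a Riesz representer. Two principles guide the estimation of these weights. Covariate balancing asks the weights to reproduce the target functional on a set of basis functions in the observed sample (Hainmueller, 2012; Zubizarreta, 2015; Zhao, 2019). Cross fitting asks that the weight function applied to a fold be learned from the other folds (Chernozhukov et al., 2018, 2021).

Kato (2026) unifies a large family of balancing methods as generalized Riesz regression, that is, as Riesz representer fitting under a Bregman divergence. When the link function matches the loss, the fit is exactly balanced, and weighting alone reproduces a Neyman orthogonal estimator. That study also points out a conflict. Its efficiency result needs a Donsker condition, and cross fitting, the usual way to remove that condition, destroys the balance. Its Section 6.2 leaves this trade-off open.

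This study resolves the trade-off. We show that, with $K$ folds,

$$
\Big(\frac{cp}{n}\Big)^{K}\le\ \inf_{\text{cross-fitted weights}}\mathbb E\|\text{imbalance}\|^2\ \le\Big(\frac{Cp}{n}\Big)^{K}. \tag{1}
$$

Thus exact balance is impossible, but each additional fold reduces the attainable imbalance by a factor of order $\sqrt{p/n}$. Two folds can balance $o(n^{1/2})$ functions to accuracy $o(n^{-1/2})$, and five folds can balance $o(n^{4/5})$. Ordinary cross fitting does not realize this gain.

The method that attains (1) is the generalized jackknife (Quenouille, 1956; Schucany et al., 1971), applied to the training folds. The jackknife is a classical device for reducing bias in expectation. Our observation is that, when every fit is balanced on its own training sample, it also cancels the realized out-of-fold imbalance through order $K-1$. For the lower bound, we construct a random vector that is orthogonal to the contribution of every cross-fitted weight and is correlated with the target.

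The construction also improves known results on inference. For a logistic propensity score and an unrestricted outcome regression, inverse probability weighting is in general root-$n$ consistent only for $p\lesssim n^{1/2}$, and existing bias corrections reach $n^{2/3}$ up to logarithms (Su et al., 2023; Lin et al., 2024). Jackknife cross fitting reaches $n^{1-1/K}$ for every $K$.

Section 2 gives the setup and Section 3 the method. Section 4 states the two bounds in (1), and Section 5 gives applications. Section 6 treats Neyman orthogonality, and Section 7 the choice of $K$. Related work and proofs are in the appendices.

## 2 Setup

We observe i.i.d. copies $W_1,\dots,W_n$ of $W=(X,Y)$. Let $\gamma_0(x)=\mathbb E[Y\mid X=x]$. The parameter is $\theta_0=\mathbb E[m(W,\gamma_0)]$, where $m$ is linear in its second argument and depends on $W$ only through $X$.

### 2.1 Riesz Representer and Imbalance

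The Riesz representer $\alpha_0$ satisfies $\mathbb E[m(W,\gamma)]=\mathbb E[\alpha_0(X)\gamma(X)]$. Given basis functions $\phi\colon\mathcal X\to\mathbb R^p$, let $M\in\mathbb R^p$ be the vector obtained by applying $m(W,\cdot)$ to each coordinate of $\phi$. We write $\phi_i$ and $M_i$ for the values at observation $i$. Weights $w=(w_i)$ define the Riesz weighted (RW) estimator and the imbalance

$$
\widehat\theta=\frac1n\sum_{i=1}^n w_iY_i,\qquad \mathrm{Imb}(w)=\frac1n\sum_{i=1}^n(w_i\phi_i-M_i).
$$

The norm of the imbalance is the worst-case bias given the design. Indeed, suppose that the weights do not use the outcomes, $\gamma_0=\phi^\top\rho$, and $\mathrm{Var}(Y\mid X)=\sigma^2$. With $\theta_n=n^{-1}\sum_i m(W_i,\gamma_0)$,

$$
\sup_{\|\rho\|\le1}\mathbb E\big[(\widehat\theta-\theta_n)^2\mid X_1,\dots,X_n\big]=\|\mathrm{Imb}(w)\|^2+\frac{\sigma^2}{n^2}\sum_iw_i^2. \tag{2}
$$

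### 2.2 Cross-Fitted Weights

Split the sample into folds $I_1,\dots,I_K$ of equal size $b=n/K$, where $K\ge2$.

**Definition 2.1.** *Square-integrable weights are $K$-fold cross-fitted if there are measurable functions $f_k$ such that $w_i=f_k\big(X_i;(W_j)_{j\notin I_k}\big)$ for all $i\in I_k$.*

The functions $f_k$ are otherwise unrestricted. They may depend on the distribution of $W$.

**Notations and assumptions.** Let $[K]=\{1,\dots,K\}$ and $\varepsilon=\sqrt{p/n}$. We write $P_k$, $P_S$, and $P_n$ for averages over fold $k$, over the folds in $S\subseteq[K]$, and over the sample. The symbol $P$ integrates over a new observation with the sample held fixed. Norms are Euclidean or operator norms, and $\|\cdot\|_2$ is the $L_2(P)$ norm. Fix $B\ge1$.

**Assumption 2.1.** *For every unit vector $v$, the variables $v^\top\phi(X)$ and $v^\top M$ have sub-Gaussian norms at most $B$. Moreover, $P[\phi\phi^\top]\succeq I/B$.*

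The next assumption is used only for the lower bound. Let $U=\phi(X)/\|\phi(X)\|$, with $U=0$ if $\phi(X)=0$.

**Assumption 2.2.** *$\Pr(0<\|\phi(X)\|^2<p/B)\le e^{-p/B}$ and $\|\mathbb E[(I-UU^\top)M]\|\ge1/B$.*

The first condition says that nonzero feature vectors have their natural length. The second excludes trivial problems such as $M=a(X)\phi(X)$, in which each observation can balance its own target.

## 3 Jackknife Cross Fitting

### 3.1 Generalized Riesz Regression

Let $h(x,\cdot)$ be the inverse of the derivative of the Bregman generator, on the branch selected by $x$. Up to scaling, the squared loss (SQ) gives $h(x,u)=u$. The unnormalized KL loss (UKL) gives an exponential link. On the folds in a nonempty set $S$, generalized Riesz regression returns $\widehat\alpha_S(x)=h(x,\phi(x)^\top\widehat\beta_S)$, where $\widehat\beta_S$ solves

$$
G_S(\widehat\alpha_S)=0,\qquad G_S(\alpha):=P_S[\alpha\phi-M]. \tag{3}
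$$

This is the first-order condition of a convex problem, and it expresses exact balance on the training sample (Kato, 2026).

We use two safeguards. First, we set $\widehat\alpha_S=0$ unless (3) has exactly one solution with $\|\beta\|\le r$. Here $r$ is a constant with $r\ge\|\beta_*\|+1$, and $\beta_*$ solves the population version of (3). Second, for links other than $h(x,u)=u$, we truncate $\widehat\alpha_S$ to $[-n,n]$ and set it to zero where the link is undefined.

### 3.2 Combining the Fits

For $i\in I_k$, jackknife cross fitting uses $w_i=\widehat\alpha^{(k)}(X_i)$, where

$$
\widehat\alpha^{(k)}=\sum_{\emptyset\ne S\subseteq[K]\setminus\{k\}}c_{|S|}\,\widehat\alpha_S,\qquad c_s=(-1)^{K-1-s}\frac{s^{K-1}}{(K-1)!}. \tag{4}
$$

These weights are $K$-fold cross-fitted, use no outcomes, and require $2^K-2$ fits. For $K=2$, the method is ordinary cross fitting. For $K=3$,

$$
\widehat\alpha^{(3)}=2\widehat\alpha_{\{1,2\}}-\tfrac12\big(\widehat\alpha_{\{1\}}+\widehat\alpha_{\{2\}}\big).
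$$

**Proposition 3.1.** *For arbitrary functions $\widehat\alpha_S$, the weights (4) satisfy*

$$
\mathrm{Imb}(w)=\sum_{\emptyset\ne S\subseteq[K]}c_{|S|}\Big(G_{[K]}(\widehat\alpha_S)-\frac{|S|}{K}G_S(\widehat\alpha_S)\Big).
$$

The proof is in Appendix B. Under (3), the second term in each summand vanishes. What remains is a mixed difference of order $K$ over the folds, which annihilates polynomials of degree at most $K-1$ in the training distribution.

## 4 Automatic Covariate Balancing under Cross Fitting

In Theorems 4.1 and 4.2, constants depend only on $B$ and $r$. In particular, they do not depend on $K$.

### 4.1 A Lower Bound for Every Learner

**Theorem 4.1** (Price of cross fitting)**.** *Suppose that Assumptions 2.1 and 2.2 hold, $C\le p\le n$, and $2\le K\le p^{1/4}$. Then all $K$-fold cross-fitted weights satisfy*

$$
\mathbb E\|\mathrm{Imb}(w)\|^2\ge(cp/n)^K.
$$

The proof is in Appendix C. The bound holds separately at each distribution, so knowing $\alpha_0$ or the law of $X$ does not help.

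### 4.2 SQ-Riesz Regression

Under the linear link, write $\widehat\alpha^{(k)}=\phi^\top\widehat\beta^{(k)}$.

**Theorem 4.2** (Optimal balance for every number of folds)**.** *Suppose that Assumption 2.1 holds and $2\le K\le p\le n$. With $h(x,u)=u$, the weights (4) satisfy*

$$
\mathbb E\|\mathrm{Imb}(w)\|^2\le(Cp/n)^K.
$$

*If $p\le cn$, then also $\mathbb E\|\widehat\beta^{(k)}-\beta_*\|^2\le Cp/n$ for every $k$.*

The proof is in Appendix D. Theorems 4.1 and 4.2 give (1). The second statement shows that the fit keeps the usual accuracy of Riesz regression, although the coefficients in (4) are large.

**Remark** (Ordinary cross fitting)**.** *Additional folds alone do not give this gain. Let $\phi=(1,Z)$ with $Z\sim N(0,I_{p-1})$, and let $M=(1,0,\dots,0)$. For fixed $K$, ordinary cross-fitted SQ-Riesz regression has mean imbalance $K(p-1)/((K-1)n)+O(\varepsilon^3)$ in the intercept. See Appendix D.*

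### 4.3 General Loss and Link Functions

**Assumption 4.1.** *Each $h(x,\cdot)$ is nondecreasing on an interval. There is $\beta_*$ with $\|\beta_*\|\le B$ such that $\alpha_*(x)=h(x,\phi(x)^\top\beta_*)$ satisfies $P[\alpha_*\phi-M]=0$ and has sub-Gaussian norm at most $B$. On $\{u:|u-\phi(x)^\top\beta_*|\le1/B\}$, the link is infinitely differentiable, with $|\partial_u^lh|\le B_l$ for each $l\ge1$. Finally, $J:=P[\partial_uh(X,\phi^\top\beta_*)\phi\phi^\top]\succeq I/B$.*

The model may be misspecified, so $\alpha_*$ need not equal $\alpha_0$. For SQ-Riesz regression, the assumption follows from Assumption 2.1 after enlarging $B$. It also covers the matched links of the UKL, binary KL, and Basu power losses when $\alpha_*$ stays in a compact subset of the interior of the domain of the generator.

From here on, constants may also depend on $K$, the $B_l$, and a fixed $\eta\in(0,1/2)$. An event holds *with overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$.

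**Theorem 4.3** (Optimal balance for every smooth loss)**.** *Suppose that Assumptions 2.1 and 4.1 hold, $K$ is fixed, and $n^\eta\le p\le n^{1-\eta}$. Then the weights (4) satisfy*

$$
\mathbb E\|\mathrm{Imb}(w)\|^2\le C(p/n)^K.
$$

*With overwhelming probability, $\max_i|w_i-\alpha_*(X_i)|\le\varepsilon\log^Cn$.*

The proof is in Appendix E. By the last statement, the weights inherit the sign of $\alpha_*$ wherever $\alpha_*$ is bounded away from zero.

## 5 Applications

Let $\widetilde Z=(1,Z)$, where $Z$ has independent, centered, unit-variance coordinates with bounded sub-Gaussian norms. In each example, the first condition of Assumption 2.2 follows from Bernstein's inequality for $\|Z\|^2$.

**Average treatment effect.** Let $X=(D,Z)$, with a propensity score bounded away from zero and one. Take $\phi=(D\widetilde Z,(1-D)\widetilde Z)$. Then $M=(\widetilde Z,-\widetilde Z)$ and $(I-UU^\top)M=((1-D)\widetilde Z,-D\widetilde Z)$. The two intercepts show that the mean of this vector has norm at least $1/\sqrt2$. Hence (1) holds, even in a randomized experiment. If the propensity score is logistic, the UKL link satisfies Assumption 4.1 with $\alpha_*=\alpha_0$.

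**Covariate shift adaptation.** Let $\phi=\widetilde Z$, and let $M$ be its known target mean, with $\|M\|$ bounded. Since $\|M\|\ge1$ and $\|\mathbb E[UU^\top]\|=O(1/p)$, both assumptions hold for large $p$.

**Average marginal effect.** Let $\phi=(D,\widetilde Z)$ for a sub-Gaussian treatment $D$ with $\mathbb E[\mathrm{Var}(D\mid Z)]$ bounded away from zero. Then $M=(1,0,\dots,0)$, and the same argument applies.

## 6 Automatic Neyman Orthogonalization

Define the weighted projection of the regression function on the basis by

$$
\gamma_*=\phi^\top\rho_*,\qquad \rho_*=J^{-1}P\big[\partial_uh(X,\phi^\top\beta_*)\phi Y\big].
$$

**Theorem 6.1.** *Suppose that the conditions of Theorem 4.3 hold and $\mathbb E[Y^4]\le B$. The RW estimator with weights (4) satisfies*

$$
\widehat\theta=P_n\big[m(W,\gamma_*)+\alpha_*(X)(Y-\gamma_*(X))\big]+O_p\big(\varepsilon^K+\varepsilon n^{-1/2}\big). \tag{5}
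$$

*The leading term has mean $\theta_0+P[(\alpha_*-\alpha_0)(\gamma_0-\gamma_*)]$.*

The proof is in Appendix F. Suppose that $p=o(n^{1-1/K})$ and

$$
\|\alpha_*-\alpha_0\|_2\,\|\gamma_0-\gamma_*\|_2=o(n^{-1/2}).
$$

The summand in (5) has a bounded third moment. If its variance $V$ is bounded away from zero, Lyapunov's theorem gives $\sqrt{n/V}(\widehat\theta-\theta_0)\to N(0,1)$ in distribution. The product condition involves approximation errors only. It holds if the representer model is correct and $\gamma_0$ is arbitrary, or if $\gamma_0$ is linear and $\alpha_0$ is arbitrary. If both models are correct, $V$ is the nonparametric efficiency bound.

**Arbitrary machine learning estimators.** Let $K\ge3$, and let $\widetilde\alpha_l$ be any estimate of $\alpha_0$ trained on fold $l$. Apply jackknife cross fitting to the other $K-1$ folds with the link $h(x,u)=\widetilde\alpha_l(x)+u$, and call the weights $w_i^{[l]}$. For $i\in I_k$, set $w_i=(K-1)^{-1}\sum_{l\ne k}w_i^{[l]}$. These weights are $K$-fold cross-fitted.

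**Corollary 6.2.** *Suppose that Assumption 2.1 holds, $K$ is fixed, $n^\eta\le p\le n^{1-\eta}$, and $|\widetilde\alpha_l|\le B$. Then $\mathbb E\|\mathrm{Imb}(w)\|^2\le C(p/n)^{K-1}$. Suppose also that $|\alpha_0|\le B$, $\mathbb E[Y^4]\le B$, and $\tau:=\max_l\|\widetilde\alpha_l-\alpha_0\|_2=o_p(1)$. With $\gamma_*$ the $L_2$ projection of $\gamma_0$ on the basis,*

$$
\widehat\theta=P_n\big[m(W,\gamma_*)+\alpha_0(Y-\gamma_*)\big]+O_p\big(\tau\|\gamma_0-\gamma_*\|_2+\varepsilon^{K-1}\big)+o_p(n^{-1/2}).
$$

No stability or complexity condition is imposed on $\widetilde\alpha_l$.

## 7 Choice of the Number of Folds

Theorems 4.1 and 4.2 immediately give the following result.

**Corollary 7.1.** *Suppose that Assumptions 2.1 and 2.2 hold, $p\to\infty$, and $p\le n$.*

1. *For fixed $K$, cross-fitted weights with $\mathbb E\|\mathrm{Imb}(w)\|^2=o(1/n)$ exist if and only if $p=o(n^{1-1/K})$.*
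2. *Let $\sqrt n\le p\le cn$ and $K\le p$. To obtain $\mathbb E\|\mathrm{Imb}(w)\|^2\le1/n$, it is necessary that $K\ge\log n/\log(Cn/p)$ and sufficient that $K\ge\log n/\log(n/(Cp))$.*

Table 1: Number of basis functions that can be balanced to accuracy $o(n^{-1/2})$.

| Folds | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| $p$ | $o(n^{1/2})$ | $o(n^{2/3})$ | $o(n^{4/5})$ | $o(n^{9/10})$ |

When $p$ is a small constant fraction of $n$, order $\log n$ folds are necessary and sufficient. The number of fits in (4) is then polynomial in $n$.

**Remark** (Scope of the lower bound)**.** *Theorem 4.1 concerns the mean squared imbalance, and hence the expectation of the worst-case conditional risk (2). It does not bound the unconditional risk at one fixed regression function, where imbalances in different directions can average out. It also does not restrict estimators that add an outcome regression.*

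## 8 Conclusion

The conflict between cross fitting and covariate balancing has a sharp size, $(p/n)^{K/2}$. No learner improves on this order, and a jackknife combination of generalized Riesz regression fits attains it. The resulting RW estimator is automatically Neyman orthogonal for $p=o(n^{1-1/K})$. The number of folds therefore determines how many covariates a cross-fitted weighting method can balance.

## A Related Work

**Covariate balancing.** The duality between balancing weights and loss minimization is developed by Zhao (2019), Bruns-Smith et al. (2025), and Kato (2026). Criteria of the form (2) underlie minimax linear estimation (Hirshberg & Wager, 2021). In these methods, balance holds on the sample used for fitting.

**Cross fitting.** Newey & Robins (2018) obtain faster remainders by training the two nuisance functions on separate folds. Velez (2024) studies how the number of folds affects augmented estimators. Chernozhukov & Shi (2026) express a pairwise bias correction through leave-one-out updates of the regression or the Riesz weights. We are not aware of an earlier lower bound on the imbalance of cross-fitted weights, or of a construction attaining (1).

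**Higher-order bias correction.** The coefficients in (4) are those of the generalized jackknife, and Lemma B.1 is a form of the classical polarization formula (Mazur & Orlicz, 1934). Cattaneo et al. (2019) and Lin et al. (2024) analyze the first-order jackknife with many covariates. Together with Su et al. (2023), they are the closest precedents for Theorem 6.1. For linear projections, U-statistic corrections already allow $p$ within logarithmic factors of $n$ (Liu et al., 2017; Chang & Kuchibhotla, 2026). Those results concern a scalar estimate and do not address out-of-fold balance. The replace-one argument in Appendix E follows the leave-one-out method of El Karoui (2018).

## B Preliminary

### B.1 Polarization

Let $d=K-1$, and let $t_S=\mathbf 1_S/|S|\in\mathbb R^K$. For a polynomial $Q$, let $Q_T$ be the coefficient of $\prod_{k\in T}t_k$.

**Lemma B.1.** *If $Q$ is a vector-valued polynomial on $\mathbb R^K$ of degree at most $d$, then*

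$$
\sum_{\emptyset\ne S\subseteq[K]}c_{|S|}Q(t_S)=0, \tag{6}
$$

$$
\sum_{\emptyset\ne S\subseteq[K]\setminus\{k\}}c_{|S|}Q(t_S)=\sum_{T\subseteq[K]\setminus\{k\}}\frac{(d-|T|)!}{d!}\,Q_T. \tag{7}
$$

*Proof.* Multiply the degree-$j$ part of $Q$ by $(t_1+\dots+t_K)^{d-j}$ and sum over $j$. The result $H$ is homogeneous of degree $d$, with $H(\mathbf 1_S)=|S|^dQ(t_S)$ and $H(0)=0$. By inclusion–exclusion, $\sum_{S\subseteq F}(-1)^{|F|-|S|}H(\mathbf 1_S)$ is the sum of the coefficients of the monomials whose set of variables is exactly $F$. For $F=[K]$, there is no such monomial. For $|F|=d$, the only one is $\prod_{l\in F}t_l$, and its coefficient is $\sum_{T\subseteq F}(d-|T|)!\,Q_T$. Divide by $d!$. ∎

*Proof of Proposition 3.1.* By (7) with $Q=1$, the coefficients in (4) sum to one. Since $G_{\{k\}}$ is affine,

$$
\mathrm{Imb}(w)=\sum_{S\ne\emptyset}c_{|S|}\,\frac1K\sum_{k\notin S}G_{\{k\}}(\widehat\alpha_S).
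$$

Now use $\sum_{k\notin S}G_{\{k\}}=KG_{[K]}-|S|G_S$. ∎

### B.2 Concentration

We use Bernstein's inequality in the following form. If $\mathbb E|f|^q\le q!\sigma^2a^{q-2}/2$ for all integers $q\ge2$, an average of $N$ independent copies of $f$ is within $\sigma\sqrt{2x/N}+ax/N$ of its mean with probability at least $1-2e^{-x}$.

For $u\le1$, the unit ball and sphere of $\mathbb R^p$ have $u$-nets of size at most $(3/u)^p$. The norm of a matrix is at most twice the maximum of its bilinear form over a $1/4$-net of the sphere. Under Assumption 2.1, a net argument gives $\|\phi_i\|+\|M_i\|\le C\sqrt p$ with probability at least $1-e^{-p}$. Also, $\|\phi_i\|/\sqrt p$ and $\|M_i\|/\sqrt p$ have bounded moments of every order.

## C Proof of Theorem 4.1

We construct a vector $\Lambda$ such that $\mathbb E[\Lambda^\top\mathrm{Imb}(w)]$ does not depend on the weights, and then apply the Cauchy–Schwarz inequality.

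### C.1 A Kernel Orthogonal to the Features

In C.1 and C.2, the indices $1,\dots,K$ refer to $K$ independent observations. By the assumptions,

$$
\mathbb E[UU^\top]\preceq(B/p)P[\phi\phi^\top]+e^{-p/B}I\preceq(C_1/p)I \tag{8}
$$

for some $C_1\ge1$. Let $\mathcal E$ be the event that $|U_k^\top U_l|\le1/(2K)$ for all $k\ne l$. Conditioning on $U_l$ and using sub-Gaussianity gives

$$
\Pr(\mathcal E^c)\le K^2\big(e^{-p/B}+2e^{-cp/K^2}\big)\le p^{-K},
$$

because $K\le p^{1/4}$ and $p$ is large. On $\mathcal E$, apply Gershgorin's theorem to the Gram matrix of the nonzero $U_k$. It shows that every nonzero eigenvalue of every partial sum $\sum_{k\in S}U_kU_k^\top$ is at least $1/2$.

Let $v$ be the unit vector in the direction of $\mathbb E[(I-UU^\top)M]$. Let $\Pi_j$ be the orthogonal projection onto the complement of $\mathrm{span}(U_1,\dots,U_j)$. Define the symmetric kernel

$$
\lambda(X_1,\dots,X_K)=\Pi_Kv.
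$$

It is orthogonal to each $\phi(X_k)$. We claim that

$$
\mu:=\mathbb E[\lambda^\top M_1]\ge1/(2B). \tag{9}
$$

By the choice of $v$, $\mathbb E[M_1^\top\Pi_1v]\ge1/B$. On $\mathcal E$, either $U_j=0$, or $\|\Pi_{j-1}U_j\|^2\ge1/2$ and $\Pi_{j-1}-\Pi_j$ is the projection onto $\Pi_{j-1}U_j$. Hence, on $\mathcal E$,

$$
|M_1^\top(\Pi_1-\Pi_K)v|\le2\sum_{j=2}^K|U_j^\top\Pi_{j-1}M_1|\,|U_j^\top\Pi_{j-1}v|.
$$

Condition on the first $j-1$ observations and use (8). The right side has expectation at most $2KC_1\mathbb E\|M_1\|/p\le CK/\sqrt p$. The event $\mathcal E^c$ contributes at most $(\mathbb E\|M_1\|^2p^{-K})^{1/2}\le C/\sqrt p$. This proves (9) for large $p$.

### C.2 Hoeffding Components

Let $\lambda=\sum_{T\subseteq[K]}\lambda_T$ be the Hoeffding decomposition. Thus $\lambda_T=\prod_{k\in T}(1-\mathbb E_k)\prod_{k\notin T}\mathbb E_k\,\lambda$, where $\mathbb E_k$ integrates out $X_k$.

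**Lemma C.1.** *If $|T|=j$, then $\mathbb E\|\lambda_T\|^2\le2\,j!\,(8C_1/p)^j$.*

*Proof.* For $S\subseteq T$, let $H_S=\sum_{k\in S\cup T^c}U_kU_k^\top$, and let $\Pi(S)$ be the projection onto its kernel. Put

$$
F=\sum_{S\subseteq T}(-1)^{j-|S|}\Pi(S)v.
$$

The term with $S=T$ is $\lambda$. Every other term is free of some $X_k$ with $k\in T$. Hence $F$ and $\lambda$ have the same $T$-component, and $\mathbb E\|\lambda_T\|^2\le\mathbb E\|F\|^2$.

Let $\mathcal E_S$ be defined as $\mathcal E$, using only the indices in $S\cup T^c$. On this event, for complex $z$ with $|z|=1/4$, define

$$
R_S=(z-H_S)^{-1},\qquad D_S(z)=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}R_{S'}v.
$$

Since $(z-H_S)R_{S'}=I-\sum_{k\in S\setminus S'}U_kU_k^\top R_{S'}$, summing with signs gives

$$
D_S=R_S\sum_{k\in S}U_k\,\big(U_k^\top D_{S\setminus\{k\}}\big)\qquad(S\ne\emptyset).
$$

Let $\mathbf U$ have columns $U_k$, $k\in S$. Since $\mathbf U\mathbf U^\top\preceq H_S$,

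$$
\|R_S\mathbf U\|^2\le\|R_SH_SR_S^*\|\le\sup_{a\ge1/2}\frac{a}{(a-1/4)^2}=8.
$$

We have $\mathcal E_S\subseteq\mathcal E_{S\setminus\{k\}}$, and $U_k$ is independent of $D_{S\setminus\{k\}}$ and $\mathcal E_{S\setminus\{k\}}$. Therefore (8) gives

$$
\mathbb E\big[\|D_S\|^2;\mathcal E_S\big]\le\frac{8C_1}{p}\sum_{k\in S}\mathbb E\big[\|D_{S\setminus\{k\}}\|^2;\mathcal E_{S\setminus\{k\}}\big].
$$

Starting from $\|D_\emptyset\|\le4$, induction yields $\mathbb E[\|D_T\|^2;\mathcal E]\le16\,j!\,(8C_1/p)^j$.

On $\mathcal E$, the circle $|z|=1/4$ separates zero from all nonzero eigenvalues. Thus $F=(2\pi\mathrm i)^{-1}\oint D_T(z)\,dz$, and Minkowski's inequality gives $\mathbb E[\|F\|^2;\mathcal E]\le j!\,(8C_1/p)^j$. Finally, $\mathbb E[\|F\|^2;\mathcal E^c]\le4^jp^{-K}\le(8C_1/p)^j$. ∎

### C.3 The Test Vector

We return to the full sample. Define the bounded random vector

$$
\Lambda=\sum_{T\subseteq[K]}\ \sum_{\mathbf i\in\prod_{k\in T}I_k}\lambda_T(X_{\mathbf i}).
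$$

Its summands are orthogonal. Since $\binom Kj j!\,b^j\le n^j$ and $p\le n$, Lemma C.1 gives

$$
\mathbb E\|\Lambda\|^2=\sum_Tb^{|T|}\mathbb E\|\lambda_T\|^2\le2\sum_{j=0}^K(8C_1n/p)^j\le4(8C_1n/p)^K. \tag{10}
$$

Fix $i\in I_k$, and let $\mathcal F_i$ be generated by $W_i$ and the folds other than $k$. Every summand involving another member of $I_k$ has conditional mean zero. Hence

$$
\mathbb E[\Lambda\mid\mathcal F_i]=\sum_{T\not\ni k}\ \sum_{\mathbf i}\big(\lambda_T(X_{\mathbf i})+\lambda_{T\cup\{k\}}(X_{\mathbf i},X_i)\big).
$$

The function $\lambda_T+\lambda_{T\cup\{k\}}(\cdot,x)$ is the $T$-component of $\lambda$ with its $k$th argument fixed at $x$. It is therefore orthogonal to $\phi(x)$. It follows that $\phi_i^\top\mathbb E[\Lambda\mid\mathcal F_i]=0$. A cross-fitted weight $w_i$ is $\mathcal F_i$-measurable, so $\mathbb E[w_i\phi_i^\top\Lambda]=0$.

On the other hand, $\mathbb E[\Lambda\mid W_i]=\lambda_\emptyset+\lambda_{\{k\}}(X_i)$, so $\mathbb E[\Lambda^\top M_i]=\mu$. Thus $\mathbb E[\Lambda^\top\mathrm{Imb}(w)]=-\mu$. By (9) and (10),

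$$
\mathbb E\|\mathrm{Imb}(w)\|^2\ge\frac{\mu^2}{\mathbb E\|\Lambda\|^2}\ge\frac1{16B^2}\Big(\frac{p}{8C_1n}\Big)^K.\qquad∎
$$

## D Proof of Theorem 4.2

Here $J=P[\phi\phi^\top]$ and $\beta_*=J^{-1}P[M]$. Define the centered quantities

$$
E_k=I-J^{-1}P_k[\phi\phi^\top],\qquad \xi_k=J^{-1}P_k[M-\phi\phi^\top\beta_*].
$$

Let $E(t)=\sum_kt_kE_k$ and $\xi(t)=\sum_kt_k\xi_k$. Write $E_S=E(t_S)$, $\xi_S=\xi(t_S)$, and $\nu_S=\|E_S\|+\|\xi_S\|$.

**Concentration.** Bernstein's inequality on a net, and a union bound over $2^K\le e^p$ sets, show the following. For each $z\ge1$, with probability at least $1-e^{-zp}$,

$$
\nu_S\le C(\sqrt{y_S}+y_S)\quad\text{for all }S,\qquad y_S=z\varepsilon^2K/|S|. \tag{11}
$$

Let $\kappa$ be the smallest $z\ge1$ for which (11) holds, and use $z=\kappa$ below. Integrating the tail gives $\mathbb E[\kappa^q]\le1+q!/p^q\le C^q$ for integers $1\le q\le4p$.

**Polynomial approximation.** Let $\delta_S=\widehat\beta_S-\beta_*$, with $\widehat\beta_S=0$ when the safeguard applies. Then $\|\delta_S\|\le C$. For every $\delta$,

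$$
G_S\big(\phi^\top(\beta_*+\delta)\big)=J(\delta-E_S\delta-\xi_S). \tag{12}
$$

Define

$$
Q(t)=\sum_{j=1}^{K-1}E(t)^{j-1}\xi(t),\qquad e_S=\|\delta_S-Q(t_S)\|+\|G_S(\widehat\alpha_S)\|.
$$

If $\nu_S\le1/2$, then (3) has a unique solution, and $\|\delta_S\|\le2\nu_S\le1$. The safeguard is inactive and $\delta_S-Q(t_S)=E_S^{K-1}\delta_S$, so $e_S\le2\nu_S^K$. If $\nu_S>1/2$, the triangle inequality and (12) give $e_S\le(C\nu_S)^{K-1}$. In both cases,

$$
e_S\le C^K\min(\nu_S^K,\nu_S^{K-1})\le C^K\big(y_S^{K/2}+y_S^{K-1}\big).
$$

Small sets $S$ have large errors but small coefficients, because $|c_s|\le e^K(s/K)^{K-1}$. Since $K/2\le K-1$ and $\varepsilon\le1$,

$$
\sum_{S\ne\emptyset}|c_{|S|}|\,e_S\le(C\kappa\varepsilon)^K. \tag{13}
$$

**Imbalance.** By (11) and (12), $G_{[K]}$ is affine in $\delta$ with Lipschitz constant at most $C\kappa$. Its composition with $Q$ is a polynomial of degree at most $K-1$, so (6) applies. Proposition 3.1 and (13) give $\|\mathrm{Imb}(w)\|\le C\kappa(C\kappa\varepsilon)^K$. Taking second moments proves the first claim.

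**Accuracy.** Fix $k$ and set $\zeta_k=0$. For $l\ne k$, let $\zeta_l=2e^{\mathrm i\vartheta_l}$, where the $\vartheta_l$ are independent with density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb E\zeta_l=1$ and $\mathbb E\zeta_l^q=0$ for $q\ge2$. Hence

$$
\sum_{T\not\ni k,\ |T|=j}Q_T=\mathbb E_\zeta\big[E(\zeta)^{j-1}\xi(\zeta)\big].
$$

The positive and negative parts of $\mathrm{Re}\,\zeta$ and $\mathrm{Im}\,\zeta$ lie in $[0,2]^K$. By convexity and (11),

$$
\|E(\zeta)\|+\|\xi(\zeta)\|\le8\max_S|S|\nu_S\le CK\kappa\varepsilon.
$$

Since $(d-j)!/d!\le(e/d)^j$, equations (7) and (13) give $\|\widehat\beta^{(k)}-\beta_*\|\le\sum_{j=1}^K(C\kappa\varepsilon)^j$. Its $L_2$ norm is at most $C\varepsilon$ when $p\le cn$. ∎

**Ordinary cross fitting.** Let $K$ be fixed, and write $\bar E=E_{[K]}$ and $\bar\xi=\xi_{[K]}$. The argument above shows that $\delta_S-\xi_S-E_S\xi_S$ and $G_S(\widehat\alpha_S)$ have norms $O(\nu_S^3)$. Up to $O(\varepsilon^3)$ in $L_2$, the imbalance of ordinary cross fitting is therefore

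$$
\sum_kG_{[K]}(\widehat\alpha_{[K]\setminus\{k\}})\approx J(I-\bar E)\sum_k\big(\delta_{[K]\setminus\{k\}}-\delta_{[K]}\big)\approx\frac{J}{(K-1)^2}\sum_k(E_k-\bar E)(\xi_k-\bar\xi).
$$

The last expression has mean $J\,\mathbb E[E_1\xi_1]/(K-1)$. In the remark of Section 4.2, $J=I$ and the first coordinate of $\mathbb E[E_1\xi_1]$ is $(p-1)/b$. This proves the remark.

## E Proof of Theorem 4.3

Let $L=\log n$, $\Delta_k=P_k-P$, and $\Delta(t)=\sum_kt_k\Delta_k$. Then $P_S=P+\Delta(t_S)$. Note that $\varepsilon L^C\to0$ for every $C$. We may intersect polynomially many events whose probabilities are uniformly overwhelming.

### E.1 A Uniform Bound

**Lemma E.1.** *Fix $l\ge0$, a bounded function $a(x)$, and $\ell=L^{C_0}$ with $C_0\ge1$. With overwhelming probability,*

$$
\Big\|\Delta_k\Big[a\,\phi\phi^\top\prod_{q=1}^l\phi^\top v_q\Big]\Big\|\le C\varepsilon
$$

*simultaneously for all $v_1,\dots,v_l$ in the unit ball with $\max_{i,q}|\phi_i^\top v_q|\le\ell$.*

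*Proof.* Truncate each $\phi^\top v_q$ to $[-\ell,\ell]$. This leaves the sample average unchanged and changes the expectation by $O(e^{-cL^2})$. Fix $u,u'$ in a $1/4$-net of the sphere. For $v=(v_1,\dots,v_l)$, let $f_v$ be $a(\phi^\top u)(\phi^\top u')$ times the truncated product.

By Hölder's inequality, $f_v$ has $L_4$ norm at most $C$, and $f_v-f_{v'}$ has $L_4$ norm at most $C\|v-v'\|$. Both have sub-exponential norm at most $C\ell^l$. Since $\mathbb E|f|^q\le(\mathbb Ef^4)^{1/2}(\mathbb E|f|^{2q-4})^{1/2}$, Bernstein's inequality gives

$$
|\Delta_k(f_v-f_{v'})|\le C\|v-v'\|\sqrt{x/n}+C\ell^lx/n
$$

with probability at least $1-2e^{-x}$. The same bound holds for $\Delta_kf_v$, with $1$ in place of $\|v-v'\|$.

Chain through $2^{-j}$-nets of the product of unit balls, for $0\le j\le\lceil3\log_2n\rceil$. At level $j$, take $x=Cp(j+1)$, with $C$ large enough for a union bound over all links and all $u,u'$. The increments sum to at most $C\varepsilon+C\ell^lL^2\varepsilon^2\le C\varepsilon$. The distance to the last net contributes at most $C\ell^lp^{3/2}n^{-3}=o(\varepsilon)$. ∎

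### E.2 Expansion of the Fit

Let $a_l(x)=\partial_u^lh(x,\phi(x)^\top\beta_*)/l!$, so that $J=P[a_1\phi\phi^\top]$. We define vectors $\delta_j(t)$ and functions $A_j(x,t)$, each a homogeneous polynomial of degree $j$ in $t$. Set $A_0=\alpha_*$ and

$$
A_j=\sum_{l=1}^ja_l\sum_{\substack{j_1+\dots+j_l=j\\ j_q\ge1}}\ \prod_{q=1}^l\phi^\top\delta_{j_q},
$$

and require

$$
P[A_1\phi]=-\Delta(t)[\alpha_*\phi-M],\qquad P[A_j\phi]=-\Delta(t)[A_{j-1}\phi]\quad(j\ge2). \tag{14}
$$

The vector $P[A_j\phi]$ equals $J\delta_j$ plus terms in $\delta_1,\dots,\delta_{j-1}$. Thus (14) determines the $\delta_j$ recursively. Let $\delta_j^{(i)}$ be the version in which $W_i$ is replaced by an independent copy $W_i'$.

**Lemma E.2.** *Fix $j$ and $t=t_S$. With overwhelming probability,*

$$
\|\delta_j\|\le C\varepsilon^j,\qquad\max_i\|\delta_j-\delta_j^{(i)}\|\le L^C\varepsilon^j/\sqrt n,\qquad\max_i|\phi_i^\top\delta_j|\le L^C\varepsilon^j.
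$$

*Proof.* The first two bounds imply the third. Indeed, $\delta_j^{(i)}$ is independent of $W_i$ and has the law of $\delta_j$, so $|\phi_i^\top\delta_j^{(i)}|\le CL\varepsilon^j$. Also, $\|\phi_i\|\,\|\delta_j-\delta_j^{(i)}\|\le L^C\varepsilon^{j+1}$. By the same estimate and symmetry, the third bound holds for $\delta_j^{(i)}$ at all sample points and at $W_i'$.

We prove the first two bounds by induction. For $j=1$, the vector $\alpha_*\phi-M$ is sub-exponential in each direction, so Bernstein's inequality on a net gives $\|\delta_1\|\le C\varepsilon$. Replacing one observation changes $\delta_1$ by at most $CL\sqrt p/n=CL\varepsilon/\sqrt n$.

For $j\ge2$, the vector $J\delta_j$ is a bounded linear combination of terms of two types:

$$
P\Big[a_l\phi\prod_q\phi^\top\delta_{j_q}\Big]\ \ \Big(l\ge2,\ \sum_qj_q=j\Big),\qquad \Delta_k\Big[a_l\phi\prod_q\phi^\top\delta_{j_q}\Big]\ \ \Big(\sum_qj_q=j-1\Big).
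$$

The first type is a fixed multilinear map of bounded norm, so it inherits both bounds.

For the second type, apply Lemma E.1 to all but one of the vectors $\delta_{j_q}/(C\varepsilon^{j_q})$, and let the resulting matrix act on the remaining one. This gives the norm bound $C\varepsilon^j$. For stability, replace the vectors $\delta_{j_q}$ by $\delta_{j_q}^{(i)}$ one at a time, and let the matrix act on the difference. The total change is at most $L^C\varepsilon^j/\sqrt n$. Then replace $W_i$ by $W_i'$ in $\Delta_k$. This changes the term by at most $L^C\varepsilon^{j-1}\sqrt p/n=L^C\varepsilon^j/\sqrt n$. ∎

**Lemma E.3.** *With overwhelming probability, every $\widehat\alpha_S$ satisfies (3), and at the sample points*

$$
\widehat\alpha_S=\sum_{j=0}^{K-1}A_j(\cdot,t_S)+r_S,\qquad P_n[r_S^2]\le C\varepsilon^{2K},\qquad|\widehat\alpha_S-\alpha_*|\le L^C\varepsilon.
$$

*Proof.* Fix $N\ge K$ so large that $\varepsilon^{N+1}\le n^{-K-3}$. Let $\widetilde\beta=\beta_*+\sum_{j=1}^N\delta_j(t_S)$. By Taylor's theorem and Lemma E.2,

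$$
h(X_i,\phi_i^\top\widetilde\beta)=\sum_{j=0}^NA_j(X_i,t_S)+O(L^C\varepsilon^{N+1})
$$

uniformly in $i$. The equations (14) telescope to

$$
G_S\Big(\sum_{j=0}^NA_j\Big)=\Delta(t_S)[A_N\phi],
$$

which has norm $O(\varepsilon^{N+1})$ by Lemmas E.1 and E.2. Lemma E.1 also gives $\|P_S[\phi\phi^\top]\|\le C$. Hence the gradient of the convex objective underlying (3) has norm at most $n^{-K-2}$ at $\widetilde\beta$.

On the ball of radius $1/n$ around $\widetilde\beta$, every index $\phi_i^\top\beta$ is within $o(1)$ of $\phi_i^\top\beta_*$. The Hessian there is $P_S[a_1\phi\phi^\top]+o(1)=J+o(1)$. By strong convexity, (3) has a solution within $Cn^{-K-2}$ of $\widetilde\beta$. By convexity, this solution is unique. It lies in the ball of radius $r$, and truncation is inactive at the sample points. Therefore

$$
\widehat\alpha_S(X_i)=\sum_{j=0}^NA_j(X_i,t_S)+O(n^{-K}).
$$

For $j\ge1$, Lemma E.2 gives $|A_j(X_i,t_S)|\le L^C\varepsilon^j$. Moreover, $A_j^2$ is a sum of products of at least two factors $\phi^\top\delta_{j_q}$, with $\sum_qj_q=2j$. Hölder's inequality under $P$, together with Lemmas E.1 and E.2, gives $P_n[A_j^2]\le C\varepsilon^{2j}$. The claims follow. ∎

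### E.3 Proof of the Theorem

The map $t\mapsto P_n[\sum_{j<K}A_j(\cdot,t)\phi-M]$ is a polynomial of degree at most $K-1$. By Proposition 3.1, (6), and Lemma E.3, with overwhelming probability,

$$
\|\mathrm{Imb}(w)\|=\Big\|\sum_{S\ne\emptyset}c_{|S|}P_n[r_S\phi]\Big\|\le C\varepsilon^K.
$$

The safeguards make the fourth moment of the imbalance at most polynomial in $n$. The exceptional event is therefore negligible in mean square. The uniform bound on the weights follows from Lemma E.3, because the coefficients in (4) sum to one. ∎

## F Proofs for Section 6

### F.1 Proof of Theorem 6.1

Let $A_T$ and $\delta_T$ be the coefficients of $\prod_{k\in T}t_k$ in $A_{|T|}$ and $\delta_{|T|}$, with $A_\emptyset=\alpha_*$. By Lemma E.3, (7), and the Cauchy–Schwarz inequality,

$$
\widehat\theta=\frac1K\sum_k\sum_{T\not\ni k}\frac{(d-|T|)!}{d!}P_k[A_TY]+O_p(\varepsilon^K). \tag{15}
$$

For nonempty $T$, comparing coefficients gives

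$$
A_T=\sum_{(T_1,\dots,T_l)}a_l\prod_{q=1}^l\phi^\top\delta_{T_q},
$$

where the sum is over ordered partitions of $T$. From (14),

$$
\delta_{\{k\}}=-J^{-1}\Delta_k[\alpha_*\phi-M],\qquad P[A_T\phi]=-\sum_{k\in T}\Delta_k[A_{T\setminus\{k\}}\phi]\quad(|T|\ge2). \tag{16}
$$

By induction, $\delta_T$ depends only on the folds in $T$. The factors belonging to a partition are therefore independent.

We claim that, for nonempty $T$, fixed $v$, $k\notin T$, and fixed $f(W)$ with bounded fourth moment,

$$
\mathbb E(v^\top\delta_T)^2\le C\|v\|^2\varepsilon^{2|T|}/p, \tag{17}
$$

$$
\mathbb E(P[A_Tf])^2\le C\varepsilon^{2|T|}/p,\qquad\mathbb E(\Delta_k[A_Tf])^2\le C\varepsilon^{2|T|}/n. \tag{18}
$$

Consider one partition of $T$ whose blocks satisfy (17), and let $H=a_l\prod_q\phi^\top\delta_{T_q}$. Independence gives

$$
\mathbb E[H(x)^2]\le C\varepsilon^{2|T|}\big(\|\phi(x)\|^2/p\big)^l.
$$

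Since fold $k$ is independent of $H$, we obtain $\mathbb E(\Delta_k[Hf])^2\le C\varepsilon^{2|T|}/n$. Next, write $P[Hf]=u^\top\delta_{T_1}$, where $u=P[a_lf\phi\prod_{q\ge2}\phi^\top\delta_{T_q}]$. This vector is independent of $\delta_{T_1}$, and

$$
\mathbb E\|u\|^2\le C\,\mathbb E\,P\Big[f^2\prod_{q\ge2}(\phi^\top\delta_{T_q})^2\Big]\le C\varepsilon^{2(|T|-|T_1|)}.
$$

Thus $\mathbb E(P[Hf])^2\le C\varepsilon^{2|T|}/p$. In particular, (17) for all nonempty subsets of $T$ implies (18).

It remains to prove (17). For singletons it is immediate, since $\varepsilon^2/p=1/n$. For $|T|\ge2$, take $\|v\|=1$ and $f=v^\top J^{-1}\phi$. Equation (16) expresses $v^\top\delta_T$ through terms $P[Hf]$ for partitions with at least two blocks, and terms $\Delta_k[A_{T\setminus\{k\}}f]$. By induction and the preceding bounds, each has second moment at most $C\varepsilon^{2|T|}/p$. This proves the claim.

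Apply (18) with $f=Y$ in (15). Terms with $|T|\ge2$ are $O_p(\varepsilon/\sqrt n)$. In terms with $|T|=1$, replacing $P_k$ by $P$ costs the same order. Each singleton occurs for $d$ values of $k$, with coefficient $1/d$. Up to the remainder in (5), $\widehat\theta$ therefore equals

$$
P_n[\alpha_*Y]+\frac1K\sum_lP[a_1\phi Y]^\top\delta_{\{l\}}=P_n[\alpha_*Y]-\rho_*^\top P_n[\alpha_*\phi-M].
$$

This is the leading term in (5). Its mean follows from the Riesz identity. ∎

### F.2 Proof of Corollary 6.2

Conditional on fold $l$, the link $\widetilde\alpha_l(x)+u$ satisfies Assumption 4.1 with $\beta_*=P[\phi\phi^\top]^{-1}P[M-\widetilde\alpha_l\phi]$. The constants depend only on $B$. The imbalance and the RW estimator are the averages over $l$ of their $(K-1)$-fold counterparts. Theorem 4.3 gives the first claim.

Let $\alpha_{*,l}$ be the population fit for this link. By the Riesz identity, $\alpha_{*,l}-\alpha_0$ is the residual from projecting $\widetilde\alpha_l-\alpha_0$ on the basis. Its $L_2$ norm is at most $\tau$ and its sub-Gaussian norm is bounded, so its $L_4$ norm is $o_p(1)$.

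Apply Theorem 6.1 conditionally, and replace $\alpha_{*,l}$ by $\alpha_0$ in the leading term. The difference is the average of $(\alpha_{*,l}-\alpha_0)(Y-\gamma_*)$ over the other folds. Its conditional mean is at most $\tau\|\gamma_0-\gamma_*\|_2$ in absolute value, and its conditional variance is $o_p(1/n)$. Averaging over $l$ proves the second claim. ∎
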